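# The Worst-Case Number of Frames Needed by Morphological MAP Filters in Smooth Clutter

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sidiropoulos, Baras and Berenstein showed that a union of openings is a strongly consistent MAP estimator of a uniformly distributed smooth image, observed repeatedly through independent structured clutter. We ask how many frames this takes when the clutter is uniformly distributed over the unions of translates of a $k$-pixel structural element in a window $B$. We show that $2^k\ln(|B|/\eta)$ frames always give error probability at most $\eta$, and that this is optimal up to a factor of about two. Precisely, for each $\epsilon>0$ and all $k$ in an infinite arithmetic progression, we construct one (disconnected) $k$-pixel element for which every estimator fails with $(1-\epsilon)2^{k-1}\ln|B|$ frames, with probability tending to one, on large square windows of odd side. For the same element, $4\ln|B|$ frames suffice on large square windows of even side. The cause is long-range order in the clutter.**

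*Keywords*— **Morphological Filters, Opening, MAP Estimation, Sample Complexity, Discrete Random Sets, Long-Range Order**

## I. Introduction

In [1], Sidiropoulos, Baras and Berenstein extended the optimality and consistency results of [2], [3] from pixel-wise independent noise to noise with geometric structure. Their main example is *smooth clutter*: a Discrete Random Set (DRS) distributed uniformly over the collection $\Psi(B)$ of all unions of translates of given structural elements inside a finite window $B$.

Their consistency proof bounds the error probability after $M$ frames by $(1-1/|\Psi(B)|)^M$. On a large square this is useful only when $M$ is exponential in the area. They leave finer measures of performance open, and we know of no later worst-case bounds for this model.

A short count reduces the number of frames to about $2^k\ln|B|$, where $k$ is the size of the structural element (Theorem 1). The factor $2^k$ looks wasteful, and on a periodic window it can indeed be replaced by $k+1$ (Section IV). Our main result is that on ordinary square windows it cannot, in general, be replaced by $(1-\epsilon)2^{k-1}$ (Theorem 2). The lower bound uses a single element, held fixed while the side of the window tends to infinity through odd values. It applies to every estimator and to every choice of structural elements for the signal. When the side is even, the same clutter is removed by $4\ln|B|$ frames (Theorem 3). Thus one extra row and column can change the required number of frames by a factor exponential in $k$, however large the window is.

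## II. Background

The collection $\Psi(B)$ is a union-closed family; see [4] for a survey. Aaronson, Ellis and Leader [5] proved that a uniformly chosen union of translates of a nonempty set covers, on average, at least half of a finite Abelian group. We need the opposite extreme: how close to one can the probability of covering a pixel be?

Members of a union-closed family correspond to maximal independent sets of a bipartite graph [6]. Induced matchings are a known source of many such sets, and Kahn and Park [7] showed that they account for almost all of them in the Hamming cube. Our free pixels play the same role. Wang, Barg and Kashyap [8], and Barg, He and Wang [9], proved crystallization of maximal independent sets on lattices at sufficiently high or low activity. Our measure is uniform, so there is no activity to adjust. Order caused by entropy alone is known for other local constraints [10].

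Our proof is a Peierls argument, and it borrows several standard ideas: Dobrushin's shift [11], coarse-graining as in Ruelle's work on the Widom–Rowlinson model [12], the thick contours of Pirogov–Sinai theory [13, Ch. 7], and the use of the cycle space to handle boundaries [14]. The versions we need are proved below.

We now fix the model, which is the second special case in [1, Sec. IV-A]. Structural elements are finite nonempty subsets of $\mathbf Z^2$, and $\oplus$ and $\circ$ denote Minkowski addition and opening. For finite $B\subset\mathbf Z^2$, let $\Phi(B)$ consist of the subsets of $B$ that are unions of translates of $W_1,\dots,W_L$, including the empty set. Define $\Psi(B)$ in the same way from $V_1,\dots,V_\Lambda$. We observe
$$Y_i=X\cup N_i,\qquad i=1,\dots,M,$$
where $X$ is uniform on $\Phi(B)$, each $N_i$ is uniform on $\Psi(B)$, and all are independent.

Let $P_e(M)$ be the least value of $\Pr(\widehat X\ne X)$ over all estimators. By [1, Theorem 1], it is attained by
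$$\widehat X_{MAP}=\bigcup_{j=1}^L\Big(\big(\textstyle\bigcap_{i=1}^M Y_i\big)\circ W_j\Big).$$
We write $N$ for one noise frame, and put $q(x)=\Pr(x\notin N)$. Since $X\subseteq\widehat X_{MAP}\subseteq X\cup\bigcap_iN_i$,
$$P_e(M)\le\sum_{x\in B}(1-q(x))^M.\tag{1}$$

## III. Results

**Theorem 1:** (Upper Bound) Let $k=\sum_j|V_j|$. For every finite $B$,
$$P_e(M)\le|B|(1-2^{-k})^M.$$
In particular, $P_e(M)\le\eta$ when $M\ge2^k\ln(|B|/\eta)$.

*Proof:* Fix $x\in B$. Every member of $\Psi(B)$ is the union of a member that misses $x$ and some of the at most $k$ translates that contain $x$. Hence $q(x)\ge2^{-k}$, and (1) applies. ∎

For positive integers $b,\ell$, define
$$S=\{(u,v)\in\mathbf Z^2:\ |u|\le4\ell,\ |v|<8b,\ v\text{ odd}\},\qquad V=S\cup\{(0,0)\}.\tag{2}$$
So $V$ consists of $t=8b$ horizontal bars of length $s=8\ell+1$, on alternate rows, together with one central pixel. Its size is $k=ts+1$.

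**Theorem 2:** (Lower Bound, Odd Windows) For every $\epsilon\in(0,1)$ there are $b$ and $\ell_0$ such that the following holds for all $\ell\ge\ell_0$. Let the clutter be generated by the single element (2), fix any $W_1,\dots,W_L$, and let $B$ be an $n\times n$ square. If
$$M\le(1-\epsilon)\,2^{k-1}\ln|B|,$$
then $P_e(M)\to1$ as $n\to\infty$ through odd values.

The mechanism is as follows. If all translates of $V$ are centered on even rows, no center is covered by another translate. Different sets of centers then give different images, so among such images the centers behave like fair coin tosses. A pixel on an odd row is uncovered only if $k-1$ given centers are all absent. We show that almost all members of $\Psi(B)$ are close to this pattern or to its counterpart on the odd rows, and that an odd window selects one of the two.

*Proof:* There are six steps. The first reduces the problem to the noise. The next three establish long-range order, the fifth estimates the probability of an uncovered pixel, and the last combines the frames.

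Fix $b\ge486$ such that
$$(1-3\cdot2^{-t})^{-2}\le1+\epsilon/4.\tag{3}$$
Throughout, $\ell$ is large in terms of $b$ and $\epsilon$, and $n$ is large in terms of all other parameters. Constants in $O(\cdot)$ may depend on $b$ and $\ell$. Steps 1–3 hold for both parities of $n$.

*Step 1: Permanently covered pixels defeat every estimator.*

**Lemma 1:** Let $d$ be the largest sup-norm diameter of the $W_j$, and let $\theta=(1+2^{-(4d+1)^2})^{-1}$. Let $J$ be a set of pixels whose sup-norm neighborhoods of radius $2d$ lie in $B$. Then
$$1-P_e(M)\le\mathbb E\,\theta^{|J\cap N_1\cap\dots\cap N_M|}.$$

*Proof:* Condition on the noise, and list the intersection as $x_1,\dots,x_r$. Put
$$\Phi_j=\{X\setminus\{x_1,\dots,x_j\}:X\in\Phi(B)\}.$$
The observations depend only on $X\setminus\{x_1,\dots,x_r\}$. So an estimator is right for at most $|\Phi_r|$ of the $|\Phi_0|$ equally likely signals, and it suffices to show that $|\Phi_j|\le\theta|\Phi_{j-1}|$.

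Write $x=x_j$. Deleting $x$ maps $\Phi_{j-1}$ onto $\Phi_j$. Call a member of $\Phi_j$ *double* if it has two preimages.

Translate $W_1$ so that its lexicographically largest point is the origin. Given $X\in\Phi(B)$, let $X'$ be the union of the following sets:

- all translates of $W_1,\dots,W_L$ that lie in $X$ and miss $x$;
- the sets $y+W_1$, for $y\in(x+W_1)\setminus\{x\}$.

Then $x\notin X'$, and both $X'$ and $X'\cup\{x\}=X'\cup(x+W_1)$ belong to $\Phi(B)$. Also, $X'$ agrees with $X$ at distance more than $2d$ from $x$.

Every member of $\Phi_j$ therefore agrees with a double member outside a fixed set of $(4d+1)^2$ pixels. So a fraction at least $2^{-(4d+1)^2}$ of $\Phi_j$ is double, which is what we needed. ∎

*Step 2: Free pixels, blocks and contours.*

The possible centers form the rectangle $D=\{z:z+V\subseteq B\}$, which has $m=n-16b+2$ rows. Number the rows of the plane upward, so that those of $D$ are $0,\dots,m-1$. The *parity* of a pixel is that of its row.

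For $N\in\Psi(B)$, define the sets of *germs*, *holes* and *free pixels* by
$$A=\{z:z+V\subseteq N\},\qquad H=B\setminus N,\qquad F=D\setminus\big((A\cup H)\oplus S\big).$$
Since $S=-S$, we have $N=A\cup(A\oplus S)$ and $A=D\setminus(H\cup(H\oplus S))$. These identities give
$$N=(A\oplus S)\cup(N\cap F),\qquad N\cap F\subseteq A,\tag{4}$$
$$D\setminus(A\cup H)=D\cap(A\oplus S)\cap(H\oplus S).\tag{5}$$

Starting at its lower left corner, cut $D$ into *blocks* of width $\ell$ and height $2b$. Absorb the remainders into the rightmost and topmost blocks. Widths then lie in $[\ell,2\ell]$, heights lie in $[2b,4b]$, and the lowest row of every block is even.

The blocks form an array with $w$ vertical *stacks* and $h$ horizontal *layers*. As $\ell$ is large, $w\le h$. Blocks are adjacent if they share a side or a corner, and distances between blocks are graph distances. A set $\Gamma$ of blocks is identified with its union, and $\#\Gamma$ is its number of blocks. Its *box* is the smallest rectangle of blocks containing it.

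For $z\in\mathbf Z^2$, let $[z]$ be the block containing the point of $D$ nearest to $z$. The block sizes give two facts.

- **(G1)** Pixels of opposite parity in equal or adjacent blocks differ by an element of $S$.
- **(G2)** If $y,z\in\mathbf Z^2$ differ by at most $4\ell$ horizontally and $8b$ vertically, then $[y]$ and $[z]$ are within distance 4.

The *outline* of $N$ at a block $\beta$ is the pair of traces of $A\oplus S$ and $H\oplus S$ on $\{z\in B:[z]=\beta\}$. This rectangle has at most $12b$ rows and $6\ell$ columns. Both sets are unions of horizontal runs of length $s$, so each meets each row of the rectangle in a prefix and a suffix. There are therefore at most
$$\kappa=s^{48b}$$
possible outlines at a block. Note that $\kappa$ is polynomial in $\ell$.

A block has *type* $c\in\{0,1\}$ if it contains a free pixel of parity $c$. It is *void* if it contains no free pixel. By (G1):

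- **(G3)** If a block has type $c$, then neither it nor an adjacent block contains a germ or a hole of parity $1-c$.

Since $F\subseteq A\cup H$, a block has at most one type, and adjacent blocks never have opposite types.

Call a block *$c$-correct* if all blocks within distance 4 of it have type $c$. Call it *incorrect* if this holds for neither value of $c$. The incorrect blocks are exactly those within distance 4 of a void block. Their connected components are the *contours*. A ball of radius 4 is connected and has at most 81 blocks, so a contour $\gamma$ contains at least $\#\gamma/81$ void blocks.

**Lemma 2:** Let $Z$ be a set of blocks containing all the incorrect ones. Let $\lambda$ be the indicator of the 1-correct blocks outside $Z$. For each component $\gamma$ of $Z$ there is a unique $\{0,1\}$-valued function $\sigma_\gamma$ on the array that

- vanishes on $\gamma$,
- equals $\lambda$ on the blocks adjacent to $\gamma$, and
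- is constant on each component of the complement of $\gamma$.

Moreover, $\lambda-\sum_\gamma\sigma_\gamma$ is constant.

*Proof:* For adjacent $\beta,\beta'$, put $\omega(\beta,\beta')=\lambda(\beta')-\lambda(\beta)$ if at least one of them is in $\gamma$. Otherwise put $\omega(\beta,\beta')=0$.

Consider a triangle of mutually adjacent blocks. If it misses $\gamma$, then $\omega$ vanishes on it. If it meets $\gamma$, then its vertices outside $\gamma$ are outside $Z$, so they are correct and of one type. In that case $\omega$ equals the increment of $\lambda$ on all three edges. Either way, $\omega$ sums to zero around the triangle.

Triangles generate all cycles of the array, so $\omega$ is the increment of a function $\sigma_\gamma$. This function is constant on $\gamma$, and we normalize it to vanish there. The three properties follow. Every component of the complement contains a neighbor of $\gamma$, which gives both the range and the uniqueness.

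Finally, an edge touches at most one component of $Z$, and $\lambda$ does not change along an edge that touches none. This proves the last assertion. ∎

Unless stated otherwise, $Z$ is the set of incorrect blocks.

*Step 3: Contours are rare.*

The next lemma erases the germs in a region $\Gamma$, moves those in a region $Q$ by one row, and refills $\Gamma$ freely.

**Lemma 3:** Fix $c\in\{0,1\}$, a number $\Delta$, and a partition of the array into *parts* $\Gamma,K,Q$, with no block of $K$ adjacent to a block of $Q$. Let $T$ be the set of pixels of parity $c$ in $\Gamma$. Let the *exit blocks* be the blocks of $Q$ in the bottom layer if $c=0$, or in the top layer if $c=1$, and let $e$ be their number. Let $\mathcal E$ be the event that

- all blocks of $K$ adjacent to $\Gamma$ are $c$-correct,
- all blocks of $Q$ adjacent to $\Gamma$ are $(1-c)$-correct, and
- $|F\cap\Gamma|\le|T|-\Delta$.

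Let $C\subseteq B$ be a fixed set, possibly empty, such that $[z]$ is at distance more than 4 from $\Gamma\cup Q$ for all $z\in C$. Then
$$\Pr(\mathcal E\mid N\cap C)\le\kappa^{81(\#\Gamma+e)}\,2^{2\ell e-\Delta}.$$

*Proof:* Let $\tau=(0,-1)$ if $c=0$, and $\tau=(0,1)$ if $c=1$. Blocks begin with even rows, so a pixel of $D$ of parity $1-c$, moved by $\tau$, either stays in its block or leaves $D$.

Let $N\in\mathcal E$. A block of $K$ within distance 5 of another part has type $c$. Indeed, on a shortest path to that part, the last block before the path first leaves $K$ is adjacent to $\Gamma$. It is therefore $c$-correct, and it is within distance 4 of the start. In the same way, a block of $Q$ within distance 5 of another part has type $1-c$.

For $\xi\subseteq T$, put
$$A'=(A\cap K)\ \cup\ \big(((A\cap Q)+\tau)\cap D\big)\ \cup\ \xi,\qquad N'=A'\oplus V\in\Psi(B).$$
By (G3), germs of parity $1-c$ in $K$, and germs of parity $c$ in $Q$, lie in blocks at distance at least 6 from the other parts. Hence the three pieces of $A'$ lie in $K$, $Q$ and $\Gamma$ respectively, and:

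$(*)$ A point of $A'$ whose block is within distance 4 of another part has parity $c$.

The only vector of $V$ that preserves parity is zero. So (G2) and $(*)$ give $\xi=N'\cap T$.

For $z\in B$, write $z'=z$ if $[z]\in K$, and $z'=z+\tau$ if $[z]\in Q$. Let $R$ be the set of blocks within distance 4 of $\Gamma$ or of an exit block. We claim that
$$z\in N\iff z'\in N'\tag{6}$$
in each of the following cases.

(i) *$[z]\notin R$.* The ball of radius 4 about $[z]$ lies in one part and contains no exit block. By (G2), it contains every $g\in A$ with $z\in g+V$, and every $g\in A'$ with $z'\in g+V$. These two sets of points therefore correspond under translation by $z'-z$.

(ii) *$z\in F\setminus\Gamma$ and $z'\in D$.* If $z\in N$, then $z\in A$ by (4), so $z'\in A'\subseteq N'$.

Conversely, let $z'\in g+V$ with $g\in A'$. If $g$ lies in the same part as $z$, undoing the translation gives $z\in N$. Suppose it does not. Then $[g]$ and $[z]$ lie in different parts, within distance 4 of each other. By $(*)$, $g$ has parity $c$. The type of $[z]$ is $c$ if $[z]\in K$ and $1-c$ if $[z]\in Q$, and this is the parity of the free pixel $z$. So $z'$ has parity $c$ and lies in $[z]$. This forces $g=z'$, contradicting the assumption that the parts differ.

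Now attach to $N$ a *record*. It consists of the outlines at all blocks of $R$, which determine $F\cap R$, followed by the bits of $N$ at

- the free pixels of $\Gamma$, and
- the free pixels $z\in Q$ with $z'\notin D$.

The number of possible records is at most $\kappa^{81(\#\Gamma+e)}2^{|T|-\Delta+2\ell e}$.

The record and $N'$ determine $N$. Pixels with $[z]\notin R$ are recovered by (i). The remaining non-free pixels are recovered from the outlines by (4). The remaining free pixels are either recorded or recovered by (ii).

Thus $(N,\xi)\mapsto(N',\text{record})$ is injective. By (i), $N'\cap C=N\cap C$. Counting the pairs with a given trace on $C$, and dividing by $2^{|T|}$, proves the lemma. ∎

**Lemma 4:** For every connected set $\gamma$ of blocks,
$$\Pr(\gamma\text{ is a contour})\le2^{-\ell\,\#\gamma}.$$
If the box of $\gamma$ avoids the border of the array, the bound also holds conditionally on $N\cap C$, for any fixed set $C$ of pixels whose blocks are at distance more than 4 from that box.

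*Proof:* The function $\sigma_\gamma$ is determined by its values on the neighbors of $\gamma$, so there are at most $2^{8\#\gamma}$ candidates. Fix one. Apply Lemma 3 with $\Gamma=\gamma$, taking for $K$ and $Q$ the blocks outside $\gamma$ on which $\sigma_\gamma$ equals $c$ and $1-c$ respectively.

We choose $c$ so that $e\le\#\gamma$. If $\gamma$ meets every layer, take $c=0$; then $e\le w\le h\le\#\gamma$. Otherwise, let $c$ be the value of $\sigma_\gamma$ on a layer missed by $\gamma$. Every stack missed by $\gamma$ meets this layer and so lies in $K$. Again $e\le\#\gamma$.

A void block contributes at least $b\ell$ to $|T|-|F\cap\gamma|$. Any other block contributes at least $-2\ell$, because its free pixels all have one parity. As $b/81-2\ge4$, we may take $\Delta=4\ell\,\#\gamma$. The total probability is at most
$$\big(2^8\kappa^{162}2^{-2\ell}\big)^{\#\gamma}\le2^{-\ell\,\#\gamma}$$
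for large $\ell$.

If the box avoids the border, its complement is connected and lies in $K$. Then $\gamma\cup Q$ lies in the box, and the conditional form of Lemma 3 applies. ∎

Walking around a spanning tree shows that at most $64^j$ connected sets of $j$ blocks contain a given block. Hence at most $4j^264^j\le256^j$ of them have a given block $\beta$ in their box. Put $\delta=2^{8-\ell}$ and $\nu=\lceil\ln n\rceil$. Lemma 4 gives
$$\Pr(\beta\text{ lies in the box of a contour with at least }j\text{ blocks})\le2\delta^j,\tag{7}$$
$$\Pr(\text{some contour has more than }\nu\text{ blocks})\le2n^2\delta^\nu=O(1/n).\tag{8}$$

If $\#\gamma\le\nu$, the box of $\gamma$ misses a whole stack and a whole layer, so its complement is connected. We write $\operatorname{ext}\gamma$ for the constant value of $\sigma_\gamma$ there.

*Step 4: An odd window selects the even rows.*

Call a block *central* if its distance from the border of the array exceeds $3\nu$.

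**Lemma 5:** Let $n$ be odd. The following event $\mathcal G$ has probability $1-O(1/n)$: every central block that is not 0-correct lies in $\gamma\cup\{\sigma_\gamma=1\}$ for some contour $\gamma$ with $\#\gamma\le\nu$ and $\operatorname{ext}\gamma=0$.

*Proof:* By (8), we may restrict attention to images whose contours all have at most $\nu$ blocks.

Apply Lemma 2 with $Z$ consisting of the incorrect blocks and the top and bottom layers. One component, $\gamma^+$, contains the top layer and lies within distance $\nu$ of it. Another, $\gamma^-$, is related in the same way to the bottom layer. Write $\sigma^\pm$ for their functions. The other components are contours whose boxes avoid both layers, and their functions $\sigma_\gamma$ are the same as before. Summing over these other components, we have
$$\lambda=\sigma^++\sigma^--\phi+\sum_\gamma(\sigma_\gamma-\operatorname{ext}\gamma)\tag{9}$$
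for a constant $\phi$.

Evaluating (9) on the top layer gives $\sigma^-=\phi$ there. Similarly, $\sigma^+=\phi$ on the bottom layer. So $\phi\in\{0,1\}$, and each of $\sigma^\pm$ equals $\phi$ at distance more than $\nu$ from its own layer.

Suppose that $\phi=0$, and let $\beta$ be central. Then
$$\lambda(\beta)=\sum_\gamma(\sigma_\gamma(\beta)-\operatorname{ext}\gamma),$$
and any term equal to $+1$ supplies the required contour. If $\beta$ is 1-correct, the sum is 1, so such a term exists. If $\beta$ lies in a contour $\gamma_0$, the sum is 0. Then either $\operatorname{ext}\gamma_0=0$ and $\gamma_0$ will do, or $\gamma_0$ contributes $-1$ and another term is $+1$. Thus $\phi=0$ implies $\mathcal G$.

Suppose that $\phi=1$. Put $\Gamma=\gamma^+\cup\gamma^-$ and $Q=\{\sigma^+=\sigma^-=1\}$, and let $K$ be the rest. By Lemma 2, $K$ and $Q$ are not adjacent, and the two correctness conditions of Lemma 3 hold with $c=0$. There are no exit blocks.

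Let $u$ be the number of incorrect blocks in $\Gamma$, and $v$ the number of 1-correct blocks in the top layer. We estimate $|T|-|F\cap\Gamma|$ block by block.

- Every block has at least as many even pixels as odd ones, so no contribution is negative.
- The incorrect blocks of $\Gamma$ form whole contours. So at least $u/81$ of them are void, and each of these contributes at least $b\ell$.
- Since $m$ is odd, a top block has one more even row than odd rows. Each of the $v$ blocks therefore contributes at least $\ell$.

The total is at least $\ell(u+v)$.

Going down any stack, $\sigma^+$ changes from 0 to 1. It can do so only on an edge from a block of $\gamma^+$ to a 1-correct block. That block of $\gamma^+$ has type 1, so it is counted by $u$ or by $v$. Hence $u+v\ge w$, and
$$\#\Gamma\le u+2w\le3(u+v).$$
We may therefore take $\Delta=\ell\,\#\Gamma/3$.

There are at most $j\,64^j$ choices of $\Gamma$ with $j$ blocks, and at most $2^{8j}$ partitions for each. By Lemma 3, the case $\phi=1$ has probability at most
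$$\sum_{j\ge2w}j\,\big(2^{14}\kappa^{81}2^{-\ell/3}\big)^j=O(1/n),$$
since $\ell$ is large and $w$ grows linearly with $n$. ∎

*Step 5: Holes on odd rows.*

Let $x$ be an odd pixel in a central block. Let $B_x$ be the union of the blocks within distance $2\nu$ of $[x]$.

**Lemma 6:** There is an event $G_x$, determined by $N\cap B_x$, such that $\mathcal G\cap\{x\notin N\}\subseteq G_x$ and
$$\Pr(G_x\mid N\setminus B_x)\le p:=(1+\epsilon/2)\,2^{-(k-1)}.$$

*Proof:* A *defect* is an odd pixel of $D$ that is a germ or a hole. Link two defects $y,z$ if $y+S$ meets $z+S$. By (G2), the blocks of linked defects are within distance 8. When $x$ is a hole, let $E$ be its connected component of defects.

Put $j_0=65b$, and let $U$ be the union of the blocks within distance $j_0$ of $[x]$. Define $G_x=G'\cup G''$, where

- $G'$ is the event that $[x]$ lies in the box of a contour with between $j_0$ and $\nu$ blocks;
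- $G''$ is the event that $x$ is a hole and $E\subseteq U$.

The germs of a block are determined by $N$ within distance 4, its free pixels within distance 8, and its correctness within distance 12. So $G'$ is determined within distance $\nu+13$ of $[x]$, and $G''$ within distance $j_0+12$. Both distances are at most $2\nu$.

Suppose that $\mathcal G$ holds and $x\notin N$. By (G3), $[x]$ is not 0-correct. Take the contour $\gamma$ given by $\mathcal G$. The set $P=\gamma\cup\{\sigma_\gamma=1\}$ contains $[x]$ and lies in the box of $\gamma$. If $\#\gamma\ge j_0$, then $G'$ holds.

Otherwise $P\subseteq U$, and we claim that no link leaves $P$. A path of at most 8 steps from $P$ to its complement contains a block outside $P$ adjacent to $\gamma$. That block is 0-correct, and one end of the path is within distance 4 of it. This end has type 0, so it contains no defect. Hence $E\subseteq P$, and $G''$ holds.

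All probabilities in the rest of this proof are conditional on $N\setminus B_x$. The conditional form of Lemma 4, summed as in (7), gives
$$\Pr(G')\le2\delta^{j_0}=2\cdot2^{65b(8-\ell)}.\tag{10}$$

For $G''$, fix the values of $E\subseteq U$ and of $E_0=E\cap A$, and put $T=E\oplus S$. This is a set of even pixels, and every defect in $T\oplus S$ belongs to $E$. Consequently the trace of $N$ on $T\cup(T\oplus S)$ is fixed:

- No pixel of $T$ is free, so $N\cap T=E_0\oplus S$ by (4).
- The holes in $T\oplus S$ are exactly the pixels of $E\setminus E_0$.

For $\xi\subseteq T$, put
$$N'=\big((A\setminus(E\cup T))\cup\xi\big)\oplus V.$$
Then $N'\cap T=\xi$, and $N'$ agrees with $N$ outside the subset $T\cup(T\oplus S)$ of $B_x$. So $(N,\xi)\mapsto N'$ is injective, and the pair $(E,E_0)$ has probability at most $2^{-|E\oplus S|}$. We sum this bound over two classes of pairs.

First let $E$ lie in one row, with its extreme pixels at distance $r$. Consecutive pixels of $E$ are less than $s$ apart, so $|E\oplus S|=t(s+r)$. Since $x$ is a hole, there are at most $(r+1)3^r$ such pairs $(E,E_0)$. By (3), they contribute at most
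$$2^{-ts}\sum_{r\ge0}(r+1)(3\cdot2^{-t})^r\le(1+\epsilon/4)\,2^{-ts}.\tag{11}$$

Now let $E$ meet at least two rows. Then $E\oplus S$ has at least $t+1$ nonempty rows. Each of them has at least $s-1$ more pixels than $E$ has in the row just below it. Every nonempty row of $E$ occurs in this way, so
$$|E\oplus S|\ge|E|+(t+1)(s-1).$$
By (5), $E$ is determined by the outlines at the blocks of $U$. Given $E$, there are at most $2^{|E|}$ choices of $E_0$. These pairs contribute at most
$$\kappa^{(2j_0+1)^2}\,2^{-(s-t-1)}\,2^{-ts}.\tag{12}$$

Recall that $ts=k-1=64b\ell+8b$. Both (10) and (12) are therefore $o(2^{-ts})$ as $\ell\to\infty$, independently of $n$. Adding them to (11) proves the lemma. ∎

*Step 6: Combining the frames.*

Choose a set $J$ of odd pixels in central blocks such that the sets $B_x$, $x\in J$, are disjoint and $|J|$ is of order $n^2/\nu^2$. Call $x\in J$ *hidden* if $G_x$ fails in all $M$ frames.

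In each frame, the events $G_y$ with $y\in J\setminus\{x\}$ are determined by $N\setminus B_x$. The frames are independent. So, given the outcomes of all these events in all frames, Lemma 6 shows that $x$ is hidden with probability at least $(1-p)^M$.

We have $Mp\le(1-\epsilon/2)\ln|B|$, and $p$ is small when $\ell$ is large. Hence
$$(1-p)^M\ge\exp\Big(-\frac{Mp}{1-p}\Big)\ge|B|^{-1+\epsilon/4}.$$
The number of hidden pixels thus stochastically dominates a binomial variable whose mean is of order $|B|^{\epsilon/4}/\nu^2$. It therefore tends to infinity in probability.

By Lemma 5, $\mathcal G$ holds in every frame with probability $1-O(M/n)\to1$. In that case every hidden pixel belongs to $N_1\cap\dots\cap N_M$. Lemma 1 now gives $P_e(M)\to1$, which proves Theorem 2. ∎

The oddness of $n$ was used only in Lemma 5. When $n$ is even, the two patterns are equally likely, and frames of one kind expose the rows that frames of the other kind conceal.

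**Theorem 3:** (Even Windows) Let $V$ and the signal be as in Theorem 2, and let $B$ be an $n\times n$ square. For all sufficiently large even $n$ and all $M\ge4\ln|B|$,
$$P_e(M)\le|B|^{-1/10}.$$

*Proof:* Fix two blocks $\beta,\beta'$. By (7) and (8), with probability at least $0.99$, all contours have at most $\nu$ blocks and none has $\beta$ or $\beta'$ in its box. Both blocks are then correct, and $\sigma_\gamma(\beta)=\sigma_\gamma(\beta')$ for every $\gamma$. By Lemma 2, they have the same type.

Let $p_c$ be the probability that $\beta$ is $c$-correct, so that $p_0+p_1\ge0.99$. Reflection in the horizontal axis of $B$ preserves the law of $N$. Since $m$ is even, it exchanges the two parities. With probability at least $p_c$, therefore, the mirror image of $\beta$ contains a free pixel of parity $1-c$.

Choose $\beta'$ to meet this mirror image. By (G2), such a pixel prevents $\beta'$ from being $c$-correct. The first paragraph then gives $p_c\le p_{1-c}+0.01$. Hence $p_0,p_1\ge0.49$, for every block $\beta$.

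Let $x\in B$ have parity $c$. If $[x]$ is $c$-correct, then $x\notin A\oplus S$, by (G2) and (G3). On the images with $x\in N\setminus(A\oplus S)$, the map
$$N\mapsto(A\setminus\{x\})\oplus V$$
produces images that miss $x$. It is injective, because taking the union with $x+V$ restores $N$. Therefore
$$0.49\le\Pr(x\notin A\oplus S)\le2q(x).$$
By (1), $P_e(M)\le|B|\,(0.755)^M$. The result follows because $4\ln0.755<-1.1$. ∎

*Remark:* Taking complements in $B$ gives the same three theorems for intersections of closings under dropouts. In that version $Y_i=X\cap N_i$, and the signal and noise are uniform over the complements in $B$ of the members of $\Phi(B)$ and $\Psi(B)$.

## IV. Discussion

For fixed $\epsilon$, the sizes $k=64b\ell+8b+1$ form an arithmetic progression. Theorems 1 and 2 therefore show that, for all large $k$, the worst case over elements with at most $k$ pixels and over large square windows is $\Theta(2^k\ln|B|)$ frames. Along the progression, the constant lies between $(1-\epsilon)/2$ and $1$. We have not closed this remaining gap.

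The difficulty is not confined to a few exceptional pixels. On an odd window, Lemmas 5 and 6 give $q(x)\le p+O(1/n)$ for a fraction $\frac12-o(1)$ of all pixels. Until $M$ is comparable with $2^k$, nearly half of the image is typically covered in every frame.

In [1], the uniform distribution is proposed as a neutral model for noise of which only the range is known. Our example shows that a uniform distribution under a translation-invariant constraint can still be strongly biased against particular rows, arbitrarily far from the boundary.

The element (2) is disconnected and very large, and we have made no attempt to optimize $b$, $\ell_0$ or the required size of $n$. The lower bound limits what a general theorem can promise. It makes no claim about familiar elements such as squares or discs.

### A. A Special Case: Periodic Windows

The exponential lower bound cannot be seen in a stationary model on a torus.

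**Proposition 1:** Let $B=(\mathbf Z/n\mathbf Z)^2$, and let the clutter be generated by any single $k$-pixel element. Then
$$P_e(M)\le|B|\Big(1-\frac1{k+1}\Big)^M.$$

*Proof:* Let $A$ be the set of germs of $N$. Aaronson, Ellis and Leader [5, proof of Theorem 2] show that, in any finite Abelian group $B$, the map $N\mapsto-(B\setminus A)$ is a bijection of the family of unions of translates of a fixed nonempty set. Thus $\mathbb E|A|=|B|-\mathbb E|N|$.

By translation invariance, $q(x)$ is a constant $q$, so $\mathbb E|A|=q|B|$. Since $|N|\le k|A|$, we obtain $1-q\le kq$. Now apply (1). ∎

## V. Conclusions

We have determined the worst-case order of the number of frames needed by morphological MAP filters in uniformly distributed smooth clutter. The exponential dependence on the area in the original consistency proof can be reduced to a logarithm. An exponential dependence on the size of the structural element remains, and for the elements constructed here no estimator avoids it on large odd squares. The same elements need only $4\ln|B|$ frames on large even squares, so the rate of consistency can depend on the exact dimensions of the window.
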